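# Bayesian Persuasion of Agents with Perfect Recall in SIS Epidemics on Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time susceptible-infected-susceptible (SIS) epidemic on a contact network. Agents do not observe their infection states and decide myopically whether to adopt partially effective protection. A sender who observes the states issues private alerts. Each agent knows the network and its own position, and remembers all its alerts and all public reports. We assume that an agent would protect if it knew it was infected, and would not if it knew it was susceptible.

We first show that on networks of polynomial growth, with the case count published daily, alerts can drive the expected number of cases to zero exponentially fast if and only if a universal protection mandate can. For any prescribed $\delta>0$, all infected agents are alerted, and every alert is true with probability at least $1-\delta$ given everything its recipient knows. The result extends to all reports that carry $o(N)$ bits when there are $N$ cases. We then show that it fails for $O(N)$ bits. If the infected set is published at fixed intervals and the incentive to protect is weak enough, a sufficiently contagious disease on an infinite lattice survives with positive probability under every signaling scheme.

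## I. Introduction

Most methods for controlling epidemics on networks assume that the planner's decisions are carried out [4], [5]. A smartphone application has no such authority. It can tell its users that they may be infected, and they will bear the cost of protection only as long as they believe it.

Hota, Satapathi and Maitra [2] modeled this situation as Bayesian persuasion [3] in a well-mixed SIS epidemic. Maitra, Hota and Paré [1] derived the optimal static signal for that model and computed dynamic signals numerically. They observed that individuals may learn to distrust a scheme that issues many false alerts, and they named networked models as a direction for further work. In both papers, an agent forms its belief from the current prevalence and its current signal alone.

Memory changes the problem. Eradication requires healthy agents to stay protected until the infection around them has died out. A true alert ends when its recipient recovers, so an agent who remembers will doubt an alert that lasts too long. It can also compare its alerts with the published case counts, which fall when an intervention is under way. It is therefore unclear whether alerts can replace a mandate once agents use all the information they have.

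Earlier work does not address this question. Information design for epidemics has been studied with signals about an aggregate risk [6], [7]. Dynamic persuasion of a myopic receiver with memory is studied in [8], [9], where there is an exogenous Markov state. In our setting the states are driven by the agents' actions, and the infections that make alerts credible are the ones the sender wants to remove.

In this work, we study a discrete-time network version of the model in [1], in which an agent who knew its state would protect exactly when infected.

- Theorem 1 shows that on networks of polynomial growth, agents with perfect recall can be persuaded to eradicate every epidemic that a mandate eradicates exponentially fast. This holds however weak the incentive of an infected agent to protect. The case count, or any other report with sublinear information content, may be published every day.
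- Theorem 2 shows that the restriction on reports is needed. On infinite lattices, for contagious diseases and weak incentives, periodic publication of the infected set defeats every scheme.

The scheme hides rare false alerts among true ones, an idea we take from incentivized exploration [10], [11]. A single use of this idea is too weak here (Remark 1), so we nest two uses of it. Short interventions can be repeated indefinitely. They leave so few infections that long interventions can also be repeated many times, while almost nobody takes part in more than a few of them. We also use the finite-energy argument of percolation theory [12], region growing [13], and the fact that a short message reveals little about most of many independent variables, as in [14]. Theorem 2 rests on a percolation theorem of Kesten, Sidoravicius and Vares [15].

## II. Networked SIS Epidemic under Bayesian Persuasion

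The agents are the vertices of a finite or countable graph $G$ with degrees between $1$ and $\Delta$. We write $B(Y,r)$ for the set of vertices within distance $r$ of a vertex or set $Y$. The infected set on day $t$ is $X_t$. The set $X_0$ is finite and commonly known.

Each day, agent $i$ chooses to protect ($a_i=\mathtt P$) or not ($a_i=\mathtt U$). The agents then update independently. An infected agent recovers with probability $\gamma$. A susceptible agent becomes infected with probability $\lambda_i$ if unprotected and $\alpha\lambda_i$ if protected, where
$$\lambda_i:=\sum_{j\in X_t,\ j\sim i}\beta_{a_j}.$$
Here $\alpha,\gamma\in(0,1)$, $0<\beta_{\mathtt P}<\beta_{\mathtt U}$ and $\gamma+\beta_{\mathtt U}\Delta<1$.

The payoffs are those of [1], [2]. Protection costs $C_{\mathtt P}$, an unprotected infected agent incurs $C_{\mathtt U}$, and becoming infected causes a loss $L>0$. The gain from protecting is thus
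$$g_i=\begin{cases}C_{\mathtt U}-C_{\mathtt P}, & i\in X_t,\\ (1-\alpha)L\lambda_i-C_{\mathtt P}, & i\notin X_t.\end{cases}\tag{1}$$

On day $t$, a public report $Z_t$ appears first. It is a given function of $(X_0,\dots,X_t)$ that the sender does not control. The sender, who observes all infection states, then sends private signals according to a commonly known scheme, which may be randomized and history dependent.

An agent knows $G$, its position, all reports so far, and all its own signals and actions. It does not observe its state or its realized payoffs. In an *equilibrium*, each agent on each day protects if the conditional expectation of $g_i$ is positive, and does not if it is negative. In a scheme with two signals, we call the signal "infected" an *alert*.

**Assumption 1.** The costs satisfy $(1-\alpha)L\beta_{\mathtt U}\Delta<C_{\mathtt P}<C_{\mathtt U}$.

This is the network counterpart of the cost assumptions in [1].

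**Assumption 2.** There is $d$ such that $|B(v,r)|\le f(r):=(r+1)^d$ for all $v$ and $r$.

A behavior of the agents *contains* the epidemic with constants $C,c>0$ if
$$\mathbb E|X_t|\le Ce^{-ct}|X_0|\qquad\text{for all }t\text{ and }X_0.\tag{2}$$
The *mandate* is the behavior in which everyone always protects. For finite graphs, the point of our results is that the constants do not depend on the number of agents.

The reports are *coarse* if for every $T$ there is a function $r_T(N)=o(N)$ with the following property. After any history with $|X_t|=N$, the sequence $(Z_{t+1},\dots,Z_{t+T})$ has at most $e^{r_T(N)}$ possible values. Under Assumption 2, the daily count $Z_t=|X_t|$ is coarse, with $r_T(N)=T\log(f(T)N+1)$.

Let Assumption 1 hold and define
$$\kappa:=\frac{C_{\mathtt U}-C_{\mathtt P}}{C_{\mathtt P}-(1-\alpha)L\beta_{\mathtt U}\Delta}.$$
In any equilibrium, if the event $F$ is determined by the information of agent $i$ on day $t$, then $\mathbb E[g_i;\,F,\ a_i=\mathtt P]\ge0$. By (1),
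$$\mathbb P[F,\ a_i=\mathtt P,\ i\notin X_t]\le\kappa\,\mathbb P[F,\ a_i=\mathtt P,\ i\in X_t].\tag{3}$$

**Remark 1.** Let $I_k$ be the probability that an agent protects on $k$ given consecutive days and is infected on the last of them. By (3), $I_{k+1}\le(1-\gamma+\kappa)I_k$. Hence it protects on all $k$ days with probability at most $(1+\kappa)(1-\gamma+\kappa)^{k-1}$. On the other hand, $k$ days of universal protection leave an expected fraction at least $(1-\gamma)^k$ of the infections. For small $\kappa$, the wait for such an intervention is therefore roughly at least the factor by which it reduces the epidemic. On a lattice, the survivors can regrow by a power of that wait.

We will use a graphical construction. Each pair $(i,t)$ independently receives one *mark*:

- a recovery, with probability $\gamma$;
- a strong contact from a given neighbor, with probability $\alpha\beta_{\mathtt P}$;
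- a weak contact from a given neighbor, with probability $(1-\alpha)\beta_{\mathtt P}$;
- a blank otherwise.

When all infected agents protect,
$$i\in X_{t+1}\iff\begin{cases}i\in X_t\text{ and its mark is not a recovery, or}\\ i\text{ has a strong contact from }X_t\text{, or}\\ i\text{ has a weak contact from }X_t\text{ and does not protect.}\end{cases}\tag{4}$$
If some infected agents do not protect, their additional transmissions are realized on blank marks. The sender can sample past marks conditionally on the observed transitions, so a scheme may use them.

A *path* moves forward one day at a time. It either stays at an agent with no recovery mark or follows a contact. It is *strong* if all its contacts are strong. The *descendants* of an infected agent are the endpoints of those paths from it whose weak contacts all enter unprotected agents. Under (4), $X_t$ is the set of descendants of $X_0$. Strong paths transmit under every behavior, and under the mandate no other paths do.

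## III. A Credible Local Protocol

In this section there are no reports, and agents protect exactly when alerted. Section IV shows that this behavior is an equilibrium. We suppose that Assumption 2 holds and that the mandate satisfies (2) with constants $C_0,c_0$.

Fix a finite *region* $R$ of agents, and an integer $M\ge2$ with $e^2(M+1)(\beta_{\mathtt P}\Delta)^M\le1$. A *lockdown of length $k$ around $Y$, called on day $u$,* alerts the agents of $B(Y,Mk)\cap R$ on the days
$$u+Mk,\ \dots,\ u+(M+1)k-1.$$
We call these days its *window*. The delay before the window makes it possible for each of these agents to have become truly infected, as the first lemma shows.

**Lemma 1.** There is $p\in(0,1)$, depending only on $\gamma,\beta_{\mathtt P},\Delta,M$, with the following property. Let $\xi$ be the epidemic in which exactly the infected agents protect, let $\xi_u=Y$, and let $i\in B(Y,Mk)$. Condition on $\xi_{u+(M+1)k}$ and on the states of $i$ before day $u+Mk$. Then $i$ is infected throughout the window with probability at least $p^k$.

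*Proof.* Fix $y\in Y$ within distance $Mk$ of $i$. Choose a walk that starts at $y$ on day $u$, moves at most one edge per day, avoids $i$ on the days strictly between $u$ and $u+Mk$, and is at $i$ throughout the window. If $y\ne i$, it waits at $y$ and then follows a shortest path. If $y=i$, it steps to a neighbor, waits, and steps back. Let $\Gamma$ be its set of space-time points after day $u$, so that $|\Gamma|<(M+1)k$.

Modify a trajectory of $\xi$ by declaring every point of $\Gamma$ infected. This preserves the quantities on which we condition, and the map is at most $2^{|\Gamma|}$-to-one.

The probability of a trajectory is a product of one transition factor per agent and day. A factor vanishes only if an agent is infected although neither it nor a neighbor was infected the day before. All other factors are at least $p_0:=\min\{\gamma,\beta_{\mathtt P}\}$. The modification creates no vanishing factor and changes at most $(\Delta+2)|\Gamma|$ factors. The claim follows with $p=(p_0^{\Delta+2}/2)^{M+1}$. ∎

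Call $(v,u)$ *$k$-bad* if some path from $v$ on day $u$ to day $u+(M+1)k$ either leaves $B(v,Mk)$ or is strong during its last $k$ steps. This event depends only on the marks in $B(v,(M+1)k)$ during that period. If $(v,u)$ is not $k$-bad and all of $B(v,Mk)$ protects during the window, then $v$ has no descendants on day $u+(M+1)k$.

**Lemma 2.** Let $c_1:=\min\{c_0,1\}/2$. For all large $k$, each $(v,u)$ is $k$-bad with probability at most $e^{-c_1k}$.

*Proof.* A path that leaves $B(v,Mk)$ uses at least $Mk$ contacts. A union bound over their days and directions gives probability at most
$$\binom{(M+1)k}{Mk}(\beta_{\mathtt P}\Delta)^{Mk}\le\big[e(M+1)(\beta_{\mathtt P}\Delta)^M\big]^k\le e^{-k}.$$
A strong path of $k$ steps starts in $B(v,Mk)$ on day $u+Mk$ with probability at most $f(Mk)C_0e^{-c_0k}$. Adding the two bounds proves the claim. ∎

We now define the protocol. Fix $\delta_0\in(0,1)$ and a large integer $s$. Time is divided as in Table I.

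**Table I: Time units of the protocol.**

| Unit | Composition | Parameters |
|---|---|---|
| slot | a short part of $(M+1)s$ days, then a long part of $(M+1)s^2$ days | |
| round | $\lceil3/\epsilon_1\rceil$ slots | $\epsilon_1:=\delta_0p^s/4$ |
| phase | $s^4$ rounds, lasting $T_1$ days | $\Lambda:=(T_1p^{-s^2})^s$ |
| cycle | $\lceil s^4/\epsilon_2\rceil$ phases, lasting $T$ days | $\epsilon_2:=\delta_0/(4\Lambda)$ |

As $s\to\infty$,
$$T_1=e^{O(s)},\qquad T=e^{O(s^3)}.\tag{5}$$

The sender privately tosses independent coins. Each slot has a coin with success probability $\epsilon_1$, and the first successful slot of a round, if there is one, is *active*. Each phase is a *sweep* with probability $\epsilon_2$ and is *ordinary* otherwise. The protocol runs for one cycle according to the following rules.

1. The sender maintains a *shadow epidemic* $\xi$, which is reset to $X$ at the start of each phase.
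2. On the first day of an active slot, it calls a *short lockdown*, of length $s$, around $\xi$.
3. In a sweep, on the first day of the long part of an active slot, it calls a *long lockdown*, of length $s^2$, around $X$. An agent who has already served in $s$ long lockdowns during the phase is *excused* from it.
4. On day $t$, it alerts $X_t$, $\xi_t\cap R$, and the agents serving in a lockdown.
5. The shadow is updated by (4) with the same marks as $X$, but as if the only protected susceptible agents were those in a short lockdown.

Induction on $t$ gives $X_t\subseteq\xi_t$, with equality in an ordinary phase. The law of the shadow is the same in both kinds of phase. Thus, during a sweep, an agent in $R$ is shown an ordinary phase except in at most $s$ windows.

**Lemma 3.** Let $h$ be a record of the signals of agent $i$ on days $0,\dots,t$ that ends with an alert. Then $\mathbb P[h,\ i\notin X_t]\le\delta_0\,\mathbb P[h]$.

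*Proof.* Agents outside $R$ receive no false alerts, so let $i\in R$. It suffices to prove the bound conditionally on the complete history up to the start of the current phase. We may therefore take $h$ to be a record within this phase. Let $Q$ and $Q'$ be the laws given an ordinary phase and a sweep, respectively.

We first show that
$$Q[h,\ i\notin X_t]\le(\delta_0/2)\,Q[h].\tag{6}$$
Condition further on the history up to the start of the current slot. The alert can be false only if the slot is active, $i$ belongs to its short lockdown, and $t$ is in the window. Let $g$ be the record of $i$ in the slot before the window. Its probability $\pi(g)$ does not depend on whether the slot is active.

An active slot produces the observed record with probability $\epsilon_1\pi(g)$. By Lemma 1, an inactive slot produces it, through a true infection, with probability at least $(1-\epsilon_1)p^s\pi(g)$. The ratio is at most $2\epsilon_1p^{-s}=\delta_0/2$, which proves (6).

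Next we show that
$$Q'[h]\le\Lambda\,Q[h].\tag{7}$$
By summing over continuations, it suffices to prove (7) for records that cover the whole phase. Let $\mathcal S$ be a set of at most $s$ slots such that $h$ shows alerts throughout their long windows. There are at most $T_1^s$ such sets. Call the record that an ordinary phase would produce from $\xi$ and the slot coins the *shadow record*. Let $\mathcal E_{\mathcal S}$ be the event that

- the shadow record of $i$ agrees with $h$ outside the long windows of $\mathcal S$, and
- $\xi$ meets $B(i,Ms^2)$ at the start of the long part of each slot of $\mathcal S$.

Suppose that in a sweep $i$ has record $h$ and serves in long lockdowns exactly in the slots of $\mathcal S$. Then $\mathcal E_{\mathcal S}$ occurs, because $X\subseteq\xi$. This event concerns only the shadow and the slot coins, so $Q'[h]\le\sum_{\mathcal S}Q[\mathcal E_{\mathcal S}]$.

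Under $Q$, condition on the slot coins, on $\xi$ at all times not strictly between the two ends of a long part in $\mathcal S$, and on the states of $i$ in those parts before their windows. These data determine whether $\mathcal E_{\mathcal S}$ occurs. By the Markov property, the long parts in $\mathcal S$ are conditionally independent, and on $\mathcal E_{\mathcal S}$ Lemma 1 applies to each. So with conditional probability at least $p^{s^3}$, agent $i$ is infected throughout all their windows, and then its record is $h$. Hence $Q[\mathcal E_{\mathcal S}]\le p^{-s^3}Q[h]$, which proves (7).

By (6) and (7), the probability that the alert is false, given $h$, is at most
$$\frac{\delta_0}2+\frac{\epsilon_2\Lambda}{1-\epsilon_2}\le\delta_0.\qquad∎$$

A sweep can thus be hidden at a frequency $e^{-O(s^3)}$. We now show that it fails with the much smaller probability $2e^{-s^4}$.

**Lemma 4.** For all large $s$, uniformly in $G$, $R$ and $X_0$, every $v\in X_0$ with $B(v,4T)\subseteq R$ has descendants on day $T$ with probability at most $1/(8f(T))$.

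*Proof.* Condition on the history up to the start of a sweep. Let $w$ be infected at that time, with $B(w,3T_1)\subseteq R$. We claim that
$$\mathbb P[w\text{ has descendants at the end of the sweep}]\le2e^{-s^4}.\tag{8}$$

Put $W:=B(w,2T_1)$ and $\rho:=3(M+1)s^2\le T_1$. In a round with an active slot, let $u$ and $u'$ be the first days of the two parts of that slot. Say that $i\in W$ is *at risk* in the round if there is an active slot and some $(x,u)$ with $x\in B(i,2(M+1)s^2)$ is $s$-bad.

Every $i\in W\cap B(X_{u'},Ms^2)$ is at risk. Indeed, the infected agent near $i$ descends from some $x\in X_u\cap B(i,2(M+1)s^2)$. All of $B(x,Ms)$ lies in $R$ and served in the short lockdown, so $(x,u)$ is $s$-bad. In particular, an agent of $W$ serves in a long lockdown only when it is at risk.

Given the coins, being at risk depends only on that round's marks in $B(i,\rho)$. By Lemma 2, it has probability at most $f(\rho)e^{-c_1s}\le e^{-c_1s/2}$. Call $i$ *worn* if it is at risk in at least $s$ of the $s^4$ rounds. Then
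$$\mathbb P[i\text{ is worn}\mid\text{coins}]\le\big(s^4e^{-c_1s/2}\big)^s\le e^{-c_1s^2/4}.$$
If more than $s^4f(2\rho)$ agents of $W$ are worn, then $s^4$ of them are at pairwise distances greater than $2\rho$. Given the coins, such agents are worn independently. Since $|W|=e^{O(s)}$,
$$\mathbb P[\text{more than }s^4f(2\rho)\text{ agents of }W\text{ are worn}]\le\big(|W|e^{-c_1s^2/4}\big)^{s^4}\le e^{-s^4}.\tag{9}$$
Every excused agent of $W$ is worn.

Now condition on the history up to the start of a round, and suppose that at most $s^4f(2\rho)$ agents of $W$ are excused. Call the round *successful* if

- it has an active slot,
- no excused agent of $W$ is at risk in it, and
- no $(x,u')$ with $x\in B(w,T_1)$ is $s^2$-bad.

The coins and marks of the round are independent of the past. Hence it is unsuccessful with probability at most
$$e^{-3}+s^4f(2\rho)e^{-c_1s/2}+f(T_1)e^{-c_1s^2}\le e^{-1}.\tag{10}$$

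In a successful round, let $x$ be a descendant of $w$ on day $u'$. Then $x\in X_{u'}\cap B(w,T_1)$. Every agent of $B(x,Ms^2)$ is at risk, so none is excused, and all serve in the long lockdown. Since $(x,u')$ is not $s^2$-bad, $x$ has no descendants at the end of the slot. A successful round therefore removes all descendants of $w$. Applying (10) to the $s^4$ rounds in turn and adding (9) proves (8).

The cycle has no sweep with probability at most $e^{-s^4}$. Otherwise, $v$ has at most $f(T)$ descendants at the start of the first sweep, and (8) applies to each. The probability in the lemma is thus at most $(1+2f(T))e^{-s^4}$. By (5), this is below $1/(8f(T))$ for large $s$. ∎

## IV. Persuasion under Coarse Public Reports

If the protocol were run on the whole network at once, the case count would reveal each sweep. We instead run it independently in many bounded regions, and stop it in any region about which the reports have revealed too much. This gives our main result.

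**Theorem 1.** Suppose Assumptions 1 and 2 hold and the reports are coarse. Then some signaling scheme contains the epidemic in equilibrium if and only if the mandate contains it.

More precisely, let the mandate satisfy (2) with constants $C_0,c_0$, and let $0<\delta<1-C_{\mathtt P}/C_{\mathtt U}$. There is a scheme with two signals such that:

1. Every infected agent is alerted. Every alerted agent is infected with probability at least $1-\delta$, given all its information.
2. In every equilibrium, the agents almost surely protect exactly when alerted, and this behavior is an equilibrium.
3. The bound (2) holds with constants that depend only on $d,\Delta,\alpha,\beta_{\mathtt P},\gamma,\delta,C_0,c_0$ and the functions $r_T$.

These statements remain true if the complete past is disclosed every $T$ days, where $T$ is the cycle length of the scheme.

*Proof.* Strong paths transmit under every behavior, so containment by the mandate is necessary.

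For sufficiency, take $\delta_0=\delta/4$, fix $s$ as in Lemma 4, and put $\eta:=1/(8f(T))$. The scheme restarts every $T$ days. We describe one cycle, conditionally on the complete history up to its start. We label its first day $0$ and write $N:=|X_0|\ge1$.

*Step 1: Regions.* Start with $Y=X_0$. Choose $x\in Y$ and the least $j\ge0$ such that
$$|Y\cap B(x,12T(j+1))|\le(1+\eta)\,|Y\cap B(x,12Tj)|.$$
Since $(1+\eta)^j\le f(12Tj)$, the index $j$ is bounded by a constant. Call $Y\cap B(x,12Tj)$ a *core*. Delete $B(x,12T(j+1))$ from $Y$, and repeat until $Y$ is empty.

The cores are more than $12T$ apart and contain all but at most $\eta N$ points of $X_0$. Let the regions $R_b$ be their $4T$-neighborhoods. Their sizes are bounded by a constant $\bar n$, and the sets $B(R_b,2T)$ are disjoint.

Give each region its own coins. Let $\omega_b$ consist of these coins and the marks in $B(R_b,2T)$ during the cycle. The variables $\omega_b$ are independent. Each possible value of $\omega_b$ has probability at least a constant $q>0$.

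*Step 2: The scheme.* All infected agents are alerted. In each region the sender runs the protocol, with its own shadow, until the region is *closed*. Region $R_b$ is closed on the first day $t$ on which, for some possible value $w$,
$$\frac{\mathbb P[\omega_b=w\mid Z_1,\dots,Z_t]}{\mathbb P[\omega_b=w]}\notin[1/2,\,2].\tag{11}$$
From that day until the end of the cycle, only its infected agents are alerted. The probabilities in (11) are computed for agents who protect exactly when alerted. The definition is not circular, because $Z_1,\dots,Z_t$ depend only on alerts sent before day $t$.

Infection travels at most one edge per day, and the alerts in $R_b$ depend only on real and shadow states within distance $Ms^2\le T$ of it. Induction on $t$ therefore gives the following. Until $R_b$ is closed, its alerts, and the real and shadow states in $B(R_b,2T-t)$ on day $t$, are functions of $\omega_b$. They are the same as when the protocol is run in $R_b$ alone.

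*Step 3: Equilibrium.* False alerts occur only in regions that are not closed. Fix a report sequence $z$ up to day $t$ along which $R_b$ is not closed. Let $i\in R_b$ have a record $h$ that ends with an alert. Write $\mathbb P_b$ for the law of the protocol run in $R_b$ alone. By Step 2 and Lemma 3,
$$\mathbb P[h,\ i\notin X_t\mid z]\le2\,\mathbb P_b[h,\ i\notin X_t]\le2\delta_0\,\mathbb P_b[h]\le\delta\,\mathbb P[h\mid z].$$
This proves statement 1 for an agent who knows the complete history up to the start of the cycle. Averaging over that history proves it for an agent who knows less.

By (1), an alerted agent's expected gain is at least $(1-\delta)C_{\mathtt U}-C_{\mathtt P}>0$. An agent who is not alerted is susceptible, so its gain is negative by Assumption 1. Both bounds hold whatever the other agents do on the same day. Induction over days proves statement 2.

*Step 4: Few regions are closed.* When (11) occurs, the conditional law of $\omega_b$ is at total variation distance at least $q/2$ from its prior. By Pinsker's inequality, their relative entropy is at least $q^2/2$. The expected relative entropy is the mutual information $I(\omega_b;Z_1,\dots,Z_t)$. With $Z:=(Z_1,\dots,Z_T)$, Markov's inequality and a union bound over $t$ give
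$$\mathbb P[R_b\text{ is closed}]\le2Tq^{-2}I(\omega_b;Z).$$
Since the $\omega_b$ are independent, $\sum_bI(\omega_b;Z)\le I((\omega_b)_b;Z)\le r_T(N)$. The expected number of closed regions is therefore at most $2Tq^{-2}r_T(N)$.

*Step 5: Decay.* Each point of $X_0$ has at most $f(T)$ descendants on day $T$. If it has any, then it lies outside the cores, or its region is closed, or it also has descendants when the protocol is run in its region alone. By Steps 1 and 4 and Lemma 4,
$$\mathbb E|X_T|\le f(T)\big(2\eta N+2\bar nTq^{-2}r_T(N)\big)\le\frac N2+C_1\tag{12}$$
for a constant $C_1>0$, because $2\eta f(T)=1/4$ and $r_T(N)=o(N)$.

If all agents of $B(X_0,1)$ receive recovery marks on day $0$, the epidemic ends. Hence $\mathbb P[X_T=\emptyset]\ge\gamma^{(\Delta+1)N}$. Put
$$C_2:=C_1\gamma^{-4(\Delta+1)C_1},\qquad H(X):=|X|+C_2\mathbf 1_{\{X\ne\emptyset\}}.$$
If $N\le4C_1$, these two bounds give $\mathbb EH(X_T)\le N/2+C_2$. If $N>4C_1$, then (12) gives $\mathbb EH(X_T)\le3N/4+C_2$. In both cases,
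$$\mathbb EH(X_T)\le H(X_0)-\frac N4\le\Big(1-\frac1{4(1+C_2)}\Big)H(X_0).$$
We have $|X|\le H(X)\le(1+C_2)|X|$, and within a cycle the count grows by a factor of at most $f(T)$. Iterating over cycles proves statement 3. ∎

Consider networks with $n$ agents that satisfy the hypotheses with common constants. Theorem 1 gives an expected extinction time of $O(\log n)$. When everyone is initially infected, this order is optimal even under the mandate.

**Remark 2.** Some restriction on growth is necessary. Suppose that every finite set $Y$ has at least $\iota|Y|$ neighbors outside it, as in an infinite regular tree of degree at least three. Summing (3) over the agents shows that in every equilibrium,
$$\mathbb E|X_{t+1}|\ge\big(1-\gamma+\beta_{\mathtt P}(\iota-\kappa)\big)\,\mathbb E|X_t|.$$
Thus no scheme contains the epidemic when $\beta_{\mathtt P}(\iota-\kappa)\ge\gamma$, however small $\alpha$ is.

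## V. Persuasion under Published Infection Maps

We now show that coarseness cannot be dropped. We use two published results.

Consider oriented site percolation on $\{(y,k)\in\mathbb Z\times\mathbb Z_{\ge0}:y+k\text{ even}\}$, with steps from $(y,k)$ to $(y\pm1,k+1)$. Let $p_c<1$ be its critical probability. A path is open if all its sites after the first are open. In the *layered model*, each level $k$ is independently bad with probability $\theta$. Given the levels, sites are independently open, with probability $p_B$ on bad levels and $p_G$ on the others.

- **(KSV)** [15]. For every $p_G>p_c$ and $p_B>0$, there is $\theta>0$ for which the layered model has an infinite open path from the origin with positive probability.
- **(LSS)** [16]. For every $p_G<1$, there is $p'<1$ such that every one-dependent binary field on $\mathbb Z$ with marginals at least $p'$ stochastically dominates the independent field of density $p_G$.

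**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. Suppose Assumption 1 holds, $\gamma\le c_*\beta_{\mathtt P}$, and $G$ contains a doubly infinite simple path through a point of $X_0$. Suppose the set $X_t$ is published whenever $t$ is a multiple of $D$. Then there is $\kappa_0=\kappa_0(\alpha,\beta_{\mathtt P},\gamma,D)>0$ such that, if $\kappa\le\kappa_0$, the epidemic survives forever with positive probability in every equilibrium of every signaling scheme.

*Proof.* Identify the path with $\mathbb Z$, with $0\in X_0$. Distances in this proof are measured along it.

*Step 1: Blocks.* Fix $p_G\in(\max\{p_c,1/2\},1)$ and $p'$ from (LSS). Choose $a\ge2$ with $4e^{-a}\le1-p'$, and put
$$\tau:=\lceil a/\beta_{\mathtt P}\rceil,\qquad c_*:=\frac{1-p'}{6(a+1)}.$$
Call $(y,k)$ *passable* if, during the days $[(k-1)\tau,k\tau)$, none of $y-1,y,y+1$ has a recovery mark, and $y$ has a contact from each of $y\pm1$. Call it *strongly passable* if these contacts can be chosen strong. The latter event has a probability $p_1\in(0,1)$.

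A site fails to be passable with probability at most $3\gamma\tau+2(1-\beta_{\mathtt P})^\tau\le1-p'$. Different levels are independent, and each level is one-dependent. By (LSS), the passable sites dominate independent percolation of density $p_G$.

A strongly passable path carries infection under every behavior. A passable path does so if no agent on it protects while susceptible.

*Step 2: Parameters.* Choose $p_B\in(0,p_G)$ such that
$$(1-p_1^D)^{1/(2D+3)}\le(1-p_B)^2.$$
Take $\theta$ from (KSV), and then $m_0$ with $(1-p_B)^{m_0}\le\theta$.

Let $Y_j$ be the set of $y\in\mathbb Z$ that are infected on day $jD\tau$ and have $y+jD$ even. Let $\mathcal P_j$ be the information in the maps published up to that day. For sets $Y$ on level $jD$ and $Y'$ on level $(j+1)D$, let $\Phi(Y,Y')$ be the probability that the layered model has no open path from $Y$ to $Y'$. We claim that for small $\kappa$ and every fixed $Y'$,
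$$\mathbb P[Y_{j+1}\cap Y'=\emptyset\mid\mathcal P_j]\le\Phi(Y_j,Y').\tag{13}$$
Call the points of $Y'$ within distance $D$ of $Y_j$ *targets*, and let $m$ be their number. If $m=0$, the right side of (13) is $1$.

*Step 3: Many targets.* Let $m\ge m_0$. Select at least $m/(2D+3)$ targets at pairwise distances at least $2D+3$. Fix an oriented path from $Y_j$ to each. These paths involve disjoint sets of marks, and each is strongly passable with probability $p_1^D$. The left side of (13) is therefore at most
$$(1-p_B)^{2m}\le\theta(1-p_B)^m.$$
The last expression is the probability that, in the layered model, the top level is bad and all targets are closed. It is at most $\Phi(Y_j,Y')$.

*Step 4: Few targets.* Let $1\le m<m_0$. At most $\nu:=m_0(2D+1)D$ sites above level $jD$ lie on oriented paths to the targets. Let $\Phi_G$ be the probability of no connection when all levels are good. By (3), a given agent protects while susceptible on a given day of this period with probability at most $\kappa$, conditionally on $\mathcal P_j$. By Step 1, the left side of (13) is at most $\Phi_G+\kappa\nu\tau$.

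Couple the layered model and the all-good model through one uniform variable per site. Every site that is open in the former is then open in the latter. Fix one oriented path from $Y_j$ to a target. Consider the event that

- the top level is bad;
- among the relevant sites, exactly those on this path are open in the all-good model; and
- the uniform variable of its last site lies in $(p_B,p_G]$.

On this event the all-good model has a connection and the layered model has none. Hence
$$\Phi(Y_j,Y')\ge\Phi_G+\theta(p_G-p_B)(1-p_G)^\nu.$$
This proves (13) for $\kappa\le\kappa_0:=\theta(p_G-p_B)(1-p_G)^\nu/(\nu\tau)$.

*Step 5: Iteration.* Fix $n$. Let $u_j(Y)$ be the probability that the layered model connects the set $Y$ on level $jD$ to level $nD$. Then $u_{j+1}(Y)$ is the probability that $Y$ meets the random set $Y'$ of sites on level $(j+1)D$ from which level $nD$ can be reached. This set is independent of the levels up to $(j+1)D$. Averaging (13) over its law gives
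$$\mathbb E[u_{j+1}(Y_{j+1})\mid\mathcal P_j]\ge u_j(Y_j).$$
Consequently $\mathbb P[Y_n\ne\emptyset]\ge u_0(\{0\})$. By (KSV), this is bounded below by a positive constant that does not depend on $n$. ∎

**Remark 3.** Consider an infinite integer lattice with $\alpha\beta_{\mathtt P}\Delta<\gamma\le c_*\beta_{\mathtt P}$, under Assumption 1. The mandate contains the epidemic, because it gives $\mathbb E|X_{t+1}|\le(1-\gamma+\alpha\beta_{\mathtt P}\Delta)\mathbb E|X_t|$. Both theorems then apply. With daily counts, persuasion succeeds for every $\kappa>0$. With maps at any fixed interval, it fails for small $\kappa$.

Over $T$ days, the maps take at most $2^{Tf(T)N}$ values. Hence $o(N)$ cannot be replaced by $O(N)$ in the definition of coarse reports. This is consistent with the last sentence of Theorem 1, since the cycle length there grows as $\delta$ decreases.

## VI. Conclusions

We studied whether alerts remain effective against an SIS epidemic when their recipients remember everything they have seen. In the discrete-time model, under Assumptions 1 and 2 and with coarse public reports, they contain the epidemic exactly when a mandate does. No infection is concealed, and every alert can be made as reliable as desired. For contagious diseases and weak incentives, periodic publication of the infected set removes this possibility on infinite lattices.

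Theorem 1 establishes feasibility and does not provide a practical design. Its constants are very large, the sender must observe infection states exactly, and we give no efficient way to evaluate (11). It remains open whether the theorem extends to continuous time, to forward-looking agents, to agents who occasionally test themselves, and to networks whose growth is between polynomial and exponential.
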